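# Clone-Robust AI Alignment over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference datasets for Reinforcement Learning with Human Feedback (RLHF) grow over time, and the reward function is refitted as they grow. Procaccia, Schiffer and Zhang showed that weighting alternatives by the volumes of their Voronoi cells makes the maximum likelihood estimator (MLE) insensitive to the insertion of a near-duplicate. We ask how far the reward moves in total over $T$ arbitrary insertions, a quantity we call the *drift*. Under their Lipschitz assumption, the worst-case drift of their weighted MLE is $\Theta(T^{1/3})$ in every fixed dimension $d\ge2$, whereas that of the unweighted MLE is $\Theta(\log T)$. If the annotators' rewards have Lipschitz gradients, the comparison reverses: the drift of the weighted MLE is bounded independently of $T$. We find the exact exponent for every intermediate degree of smoothness. Finally, we give a randomized rounding of the Voronoi weights that is robust to approximate clones and has drift $O(\min\{d,\log T\})$ for all Lipschitz rewards. No weighting scheme improves on this by more than a constant factor.

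## 1 Introduction

RLHF aligns a language model by fitting a reward function to pairwise comparisons from human annotators. Annotators disagree, so the fitting procedure acts as a voting rule whose alternatives are the responses being compared. The usual procedure, the regularized MLE, ranks alternatives as the Borda count does (Siththaranjan et al., 2024). Like the Borda count, it can be swayed by duplicating alternatives.

Procaccia, Schiffer and Zhang (2025), henceforth PSZ, call an algorithm *robust to approximate clones* if inserting an alternative very close to an existing one barely changes the reward. They achieve this with the *weighted MLE*, in which the weight of an alternative is the volume of its Voronoi cell. One of their motivations is that it should be easy to keep adding to a dataset.

Their guarantee, however, concerns a single insertion. A dataset in use receives many insertions, and small changes may accumulate. It is not even enough for the reward to converge, since it may oscillate many times on the way, and a policy trained on it has to follow each oscillation. We therefore study the length of the path that the reward follows, which we call its *drift*. If the drift is bounded, then all future contributors together have a finite budget for moving the reward, whatever they submit.

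We have two questions:

1. What is the drift of the weighted MLE?
2. What is the least drift that any weighting can achieve, and is it compatible with robustness to approximate clones?

### 1.1 Our Results

The table gives worst-case bounds for $T$ insertions in the unit ball of $\mathbb R^d$, $d\ge2$. Smooth rewards are those with Lipschitz gradients. The last column counts how often the order of two fixed alternatives can be reversed with margin $\delta$, for Lipschitz rewards and unlimited $T$. A subscript $d$ means that the constants may depend on $d$.

| Weights | Drift, Lipschitz rewards | Drift, smooth rewards | Reversals |
|---|---|---|---|
| Uniform | $\Theta(\log T)$ | $\Theta(\log T)$ | unbounded |
| Voronoi (PSZ) | $\Theta_d(T^{1/3})$ | $O(d)$ | $\Theta_d(\delta^{-2})$ |
| Rounded Voronoi | $O(\min\{d,\log T\})$ | $O(\min\{d,\log T\})$ | $O(d/\delta)$ |
| Every scheme | $\Omega(\min\{d,\log T\})$ | $\Omega(\min\{d,\log T\})$ | |

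Our answer to the first question is Theorem 4.1. For rewards with smoothness $s\in[1,2]$, the worst-case drift of the weighted MLE is $\Theta_d(T^{(2-s)/3})$. Nearly all insertions in the lower bound are approximate clones that every annotator values exactly as much as the originals. Thus clones can move the clone-robust estimator exponentially farther than any insertions can move the unweighted one. The upper bound comes from a structural property of Voronoi weights: read backward in time, they evolve as a martingale, up to a boundary term.

Theorems 3.3 and 5.2 answer the second question. The optimal drift is $\Theta(\min\{d,\log T\})$, with constants independent of both $d$ and $T$. A clone-robust scheme attains it by replacing the nearest alternative with a randomly chosen approximately nearest one.

### 1.2 Related Work

Independence of clones is due to Tideman (1987), and Conitzer et al. (2024) pointed out its relevance to RLHF. Halpern et al. (2026) survey the area. Delemazure (2026) studies approximate clones in elections. Berriaud and Wattenhofer (2025) give axioms for clone-robust weights and show that individual Voronoi weights are discontinuous at exact clones. Berriaud et al. (2026) treat general metric spaces and bound the weight captured by any number of variants of one element. These guarantees compare two datasets. To our knowledge, the total movement along a sequence of datasets has not been studied for any of these rules.

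The closest quantitative result is that of Chazal et al. (2007). They show that the nearest-point map, as an element of $L^1$, is $1/2$-Hölder in the Hausdorff distance between sets of sites. Summing their estimate over insertions, with a packing bound, gives a total movement of $O_d(T^{1-1/(2d)})$. We reduce the exponent to $1/3$, which is sharp. Our lower bound iterates the square-root effect behind their exponent. Allen et al. (2016) also study Voronoi diagrams under insertions, but they count combinatorial changes.

We borrow several ideas. Lemma 4.2(i) is the identity of Sibson (1980) with a boundary term. Charging movement to a monotone integral through the divergence theorem is how Bubeck et al. (2020) analyze the Steiner point in nested convex body chasing. Our rounding uses exponential perturbations, as in Kalai and Vempala (2005), arranged hierarchically, as in nested logit models (McFadden, 1978). The harmonic sum in Theorem 3.3 adapts a classical lower bound for metrical task systems (Borodin et al., 1992).

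## 2 Model

We use the model of PSZ and identify each alternative with its context vector. The space of alternatives $\mathcal S\subset\mathbb R^d$ is compact and convex, with volume $|\mathcal S|>0$. We scale it to lie in the unit ball. Let $Z$ be uniform on $\mathcal S$, and let
$$P=\operatorname{area}(\partial\mathcal S)/|\mathcal S|.$$
The divergence theorem gives $P\ge d$, with equality for the unit ball.

Each annotator $i\in[n]$ has a reward function $r_i^*:\mathcal S\to\mathbb R$ and follows the Bradley–Terry–Luce model. With $\sigma(u)=1/(1+e^{-u})$, a random annotator prefers $x$ to $y$ with probability
$$p(x\succ y)=\frac1n\sum_{i=1}^n\sigma\big(r_i^*(x)-r_i^*(y)\big).$$
Like PSZ, we assume that datasets are *representative*: an algorithm is given a finite nonempty set $\mathcal M\subset\mathcal S$ and the values $p(x\succ y)$ for $x,y\in\mathcal M$.

**Definition 2.1.** Let $s\in[1,2]$ and $K>0$. A function $f:\mathcal S\to\mathbb R$ is *$(s,K)$-regular* if it is $K$-Lipschitz and, when $s>1$, it is differentiable with
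$$\|\nabla f(x)-\nabla f(y)\|\le K\|x-y\|^{s-1}\qquad\text{for all }x,y\in\mathcal S.$$
A population is $(s,K)$-regular if every $r_i^*$ is.

The case $s=1$ is the assumption of PSZ. Since $\mathcal S$ has diameter at most $2$, a $(2,K)$-regular function is $(s,2K)$-regular for every $s$.

**Definition 2.2 (PSZ).** An algorithm is *robust to approximate clones* if for every $\mathcal M$ and $\delta>0$ there is an $\epsilon>0$ with the following property. Inserting any $x'$ within distance $\epsilon$ of some $x\in\mathcal M$ changes each reward on $\mathcal M$ by at most $\delta$, and the new rewards of $x$ and $x'$ differ by at most $\delta$.

### 2.1 MLE with General Weights

A *weighting scheme* assigns to each finite nonempty $\mathcal M\subset\mathcal S$ a probability vector $w_{\mathcal M}$ on $\mathcal M$. Fix $\lambda>0$. For positive weights $w$, the estimator minimizes
$$-\sum_{x,y\in\mathcal M}w(x)w(y)\,p(x\succ y)\log\sigma\big(r(x)-r(y)\big)+\frac\lambda2\sum_{x\in\mathcal M}w(x)r(x)^2 .$$
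As PSZ show, the first-order conditions are
$$\lambda r(x)+\sum_{y}w(y)\,\sigma\big(r(x)-r(y)\big)=A_w(x),\qquad A_w(x):=\sum_y w(y)\,p(x\succ y).\tag{1}$$
We take (1) as the definition of the learned reward $r_w$. It also makes sense for zero weights and for $x\notin\mathcal M$.

Uniform weights give the *unweighted MLE*, which is the regularized MLE of PSZ with parameter $\lambda|\mathcal M|$. The *weighted MLE* uses the Voronoi weights
$$w_{\mathcal M}(y)=\Pr[\pi_{\mathcal M}(Z)=y],$$
where $\pi_{\mathcal M}(z)$ is the point of $\mathcal M$ nearest to $z$. This point is unique for almost every $z$.

Throughout, $C$ and $c$ denote positive constants that depend only on $K$ and $\lambda$, while $C_d$ and $c_d$ may also depend on $d$. We write $\Lambda=\lambda+\frac14$.

**Lemma 2.3.** *Let $w,w'$ be finitely supported probability vectors on $\mathcal S$, and let the population be $(s,K)$-regular.*

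*(a) Equation (1) has a unique bounded solution $r_w$ on $\mathcal S$. If $w$ is supported in $\mathcal M$, the values of $r_w$ on $\mathcal M$ depend only on $w$ and the comparisons within $\mathcal M$.*

*(b) For all $a,b\in\mathcal S$ there is a $\kappa\in[\lambda,\Lambda]$ with $r_w(a)-r_w(b)=(A_w(a)-A_w(b))/\kappa$.*

*(c) With the supremum taken over $(s,1)$-regular functions $f$,*
$$\|r_{w'}-r_w\|_\infty\le C\sup_f\Big|\sum_y\big(w'(y)-w(y)\big)f(y)\Big|.$$

The proof is in Appendix A. The constant in (c) does not depend on the smallest weight, which matters because insertions make weights arbitrarily small.

## 3 Drift

An *insertion sequence* of length $T$ consists of finite nonempty sets $\mathcal M_0\subset\dots\subset\mathcal M_T$ with $\mathcal M_t=\mathcal M_{t-1}\cup\{x_t\}$. The population is fixed along the sequence. Let $r_t$ be the reward learned from $\mathcal M_t$.

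**Definition 3.1 (Drift and Reversals).** The *drift* of the sequence is
$$\sum_{t=1}^T\ \max_{x\in\mathcal M_{t-1}}|r_t(x)-r_{t-1}(x)|.$$
A pair $a,b\in\mathcal M_0$ undergoes $N$ *$\delta$-reversals* if there are times $t_0<\dots<t_N$ at which the gap $g_t=r_t(a)-r_t(b)$ is alternately at least $\delta$ and at most $-\delta$.

The drift is at least $\frac12\sum_t|g_t-g_{t-1}|$, and hence at least $N\delta$. All our lower bounds are proved for the gap of one fixed pair, so they do not come from additive shifts of the reward, which would be harmless.

The unweighted MLE drifts slowly, but it need not settle.

**Theorem 3.2.** *For $T\ge20$ and $(1,K)$-regular populations, the drift of the unweighted MLE is at most $C\log T$. On the unit ball, there are a $(2,K)$-regular population, a margin $\delta\ge c$ and a sequence of length $T$ in which one pair undergoes at least $c\log T$ $\delta$-reversals.*

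The proof is in Appendix C. In high dimension, logarithmic drift cannot be avoided by any choice of weights.

**Theorem 3.3.** *Let $\mathcal S$ be the unit ball and let $T\ge2$. For every weighting scheme, there are a $(2,K)$-regular population of four annotators and a sequence of length $T$ with drift at least $c\min\{d,\log T\}$.*

The proof, in Appendix D, builds the sequence backward. We start with well-separated alternatives and repeatedly delete the heaviest. In forward time, $x_t$ then arrives with weight at least $1/(t+2)$, and the earlier data reveal nothing about how it will be judged.

## 4 Drift of the Weighted MLE

We can now state the main result.

**Theorem 4.1.** *Let $s\in[1,2]$.*

*(a) For every $(s,K)$-regular population and every sequence of length $T$, the drift of the weighted MLE is at most $CP\,T^{(2-s)/3}$.*

*(b) Let $\mathcal S$ be the unit ball, $d\ge2$ and $T\ge1000$. There are an $(s,K)$-regular population of four annotators and a sequence of length $T$ with drift at least $c_d\,T^{(2-s)/3}$.*

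For $s=2$ and the unit ball, the upper bound is $Cd$ for all $T$. By Theorem 3.3, no weighting scheme has a better $T$-independent bound, up to a constant factor.

The proof is in Appendix F. For intuition about (b), place $m$ alternatives evenly on a small circle. Then place another $m$ on a slightly larger circle, halfway between the old ones in angle. An increase in radius of order $m^{-2}$ is enough for the new ring to capture most of $\mathcal S$. Yet the weight moves a distance of order $1/m$, over which rewards can oscillate by order $m^{-s}$. There is room for order $m^2$ rings, so order $m^3$ insertions produce drift of order $m^{2-s}$.

### Relationship to Sibson's Identity

For intuition about (a), insert a point on a line at distances $\alpha$ and $\alpha'$ from its left and right neighbors. It takes an interval of length $\alpha'/2$ from the left neighbor and one of length $\alpha/2$ from the right neighbor. The first piece of weight moves right by $\alpha$ and the second moves left by $\alpha'$, so the average displacement is zero. Sibson (1980) proved the same in every dimension for cells that avoid the boundary. A smooth function therefore sees only the second moment of the displacement and a boundary term.

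Both can be charged to the potential
$$\Psi(\mathcal M)=\frac{d+1}{|\mathcal S|}\int_{\mathcal S}\operatorname{dist}(z,\mathcal M)^2\,dz+\frac1{|\mathcal S|}\int_{\partial\mathcal S}\operatorname{dist}(z,\mathcal M)^2\,dA(z).$$
Insertions never increase $\Psi$, and $0\le\Psi\le4(d+1)+4P\le12P$.

**Lemma 4.2.** *Let $x\in\mathcal S\setminus\mathcal M$ and $\mathcal M'=\mathcal M\cup\{x\}$. Put $J=\pi_{\mathcal M'}(Z)-\pi_{\mathcal M}(Z)$ and $\Delta=\Psi(\mathcal M)-\Psi(\mathcal M')$. Then*
$$\text{(i) }\ \|\mathbb EJ\|\le\Delta,\qquad\text{(ii) }\ \mathbb E\|J\|^2\le\Delta,\qquad\text{(iii) }\ (\mathbb E\|J\|)^3\le P\Delta^2 .$$

The proof is in Appendix E. For Lipschitz rewards, (ii) alone would give drift of order $\sqrt T$. The sharp exponent comes from (iii), which uses the convexity of the new cell.

### Interpretation as a Martingale

Undo the insertions one at a time, and let each deleted alternative return its weight to the alternatives it came from. By (i) and (ii), a random unit of weight follows a martingale with bounded total variance, plus a correction of bounded expected length. This limits the number of large swings even when the drift is unbounded.

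**Theorem 4.3.** *Let $s\in[1,2]$ and $0<\delta\le1$. Under the weighted MLE and an $(s,K)$-regular population, a pair undergoes at most $CP\,\delta^{-2/s}$ $\delta$-reversals, however long the sequence. On the unit ball with $d\ge2$, and for all sufficiently small $\delta$, some such population and sequence produce at least $c_d\,\delta^{-2/s}$ $\delta$-reversals.*

The proof is in Appendix G.

## 5 Rounded Voronoi Weights

The ring construction works because a point of $\mathcal S$ switches to a new alternative for an arbitrarily small gain in distance. To prevent this, we round distances. Rounding creates ties, and breaking them uniformly would favor alternatives with many clones. We instead break ties with a random score that nearby alternatives mostly share.

For each level $j\ge0$, partition $\mathbb R^d$ into the half-open cubes of the grid with side $2^{-j}/\sqrt d$. These partitions are nested, and a level-$j$ cube has diameter $2^{-j}$. Let $Q_j(v)$ be the level-$j$ cube containing $v$. Give each cube $Q$ an independent exponential random variable $X_Q$ of mean $1$, independently of $Z$. For $\|v\|\le1$, set
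$$G(v)=\sum_{j\ge0}2^{-j/2}X_{Q_j(v)}.$$

**Definition 5.1.** Fix $\eta\in(0,1]$. For $z\notin\mathcal M$, let $R=R_{\mathcal M}(z)$ be the smallest integer power of $1+\eta$ that is at least $\operatorname{dist}(z,\mathcal M)$. Call $y\in\mathcal M$ a *candidate* if $\|y-z\|\le R$. Let $\tilde\pi_{\mathcal M}(z)$ be the candidate that maximizes $G((y-z)/R)$. The *rounded Voronoi weights* are
$$\tilde w_{\mathcal M}(y)=\Pr[\tilde\pi_{\mathcal M}(Z)=y].$$

The probability is over both $Z$ and $G$, so the weights are a deterministic function of $\mathcal M$. They are positive, because $y$ is the only candidate for points sufficiently near $y$. Every point is assigned to a $(1+\eta)$-approximate nearest alternative. Hence, for fixed $\mathcal M$, the weights tend to the Voronoi weights as $\eta\to0$.

**Theorem 5.2.** *For $(1,K)$-regular populations, the MLE with rounded Voronoi weights is robust to approximate clones. Its drift on any sequence of length $T\ge2$ is at most*
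$$\frac C\eta\,\min\{d,\log T\}\cdot\mathbb E\operatorname{dist}(Z,\mathcal M_0).$$

The last factor is at most $2$, so the choice $\eta=1$ matches Theorem 3.3. The bound improves when the initial dataset already covers $\mathcal S$ well. The proof is in Appendix H.

## 6 Discussion

Robustness to a single clone and stability over time are different properties. Voronoi weights have both when rewards are smooth, and rounding gives both under the Lipschitz assumption alone.

Our results have several limitations. They assume exact comparison probabilities and a fixed $\lambda>0$, and we have not tested the rounded weights empirically. The population in Theorem 4.1(b) depends on $T$. For $s<2$, that theorem determines the exponent of $T$ but not the dependence on $d$.

Theorem 3.3 concerns weights that depend only on the current set of alternatives. An algorithm that remembers the order of insertion could avoid drift by leaving all weight on $\mathcal M_0$, at the price of never correcting an imbalance in $\mathcal M_0$. It would be interesting to know the best tradeoff for such algorithms, and whether weights that depend on the comparison data can do better.

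## A Proof of Lemma 2.3

**(a)** The solutions of (1) are the fixed points of
$$(L_wr)(x)=\frac1\Lambda\Big[A_w(x)+\sum_yw(y)\Big(\frac{r(x)}4-\sigma\big(r(x)-r(y)\big)\Big)\Big].$$
Since $0\le\sigma'\le\frac14$, the function $(u,v)\mapsto u/4-\sigma(u-v)$ has nonnegative partial derivatives that sum to $\frac14$. So $L_w$ is a contraction in the supremum norm, with modulus $1/(4\Lambda)<1$. This holds both for bounded functions on $\mathcal S$ and for functions on $\mathcal M$, which proves (a).

**(b)** Let $F(u)=\lambda u+\sum_yw(y)\sigma(u-r_w(y))$. Then $F\circ r_w=A_w$ and $\lambda\le F'\le\Lambda$. Apply the mean value theorem.

**(c)** Let $f_x(y)=p(x\succ y)-\sigma(r_w(x)-r_w(y))$. The contraction property gives
$$\|r_{w'}-r_w\|_\infty\le\frac{\|L_{w'}r_w-L_wr_w\|_\infty}{1-1/(4\Lambda)}=\frac1\lambda\sup_x\Big|\sum_y\big(w'(y)-w(y)\big)f_x(y)\Big|.$$
It remains to show that every $f_x$ is $(s,C)$-regular.

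Suppose that $f$ is $(s,K)$-regular and $\psi:\mathbb R\to\mathbb R$ satisfies $|\psi'|,|\psi''|\le B$. By the chain rule and $\|x-y\|\le2\|x-y\|^{s-1}$, the function $\psi\circ f$ is $(s,BK+2BK^2)$-regular. Regularity is also preserved by averaging. Hence $A_w$ and $p(x\succ\cdot)$ are $(s,C)$-regular. Since $|F''|\le1$, the first two derivatives of $F^{-1}$ are bounded by $\lambda^{-1}$ and $\lambda^{-3}$. So $r_w=F^{-1}\circ A_w$ is $(s,C)$-regular, and therefore so is $f_x$. ∎

## B Populations for the Lower Bounds

All our lower bounds use the same construction. Fix $\rho\in(0,1]$ and define the bump
$$\beta_y(z)=\big(\max\{0,\,1-\|z-y\|^2/\rho^2\}\big)^2.$$
It is continuously differentiable. Its gradient has norm at most $2/\rho$, and its Hessian, where defined, has operator norm at most $8/\rho^2$. So a single bump is $(s,16/\rho^2)$-regular for all $s\in[1,2]$. The same holds for a sum of bumps with signs $\pm1$ whose centers are at least $2\rho$ apart.

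Take $a,b\in\mathcal S$ with $\|a-b\|\ge\rho$, and an $(s,K/2)$-regular function $\varphi$ with $\varphi(a)=\varphi(b)=0$. Put $H=K\rho^2/32$. The *population of $\varphi$* consists of four annotators with rewards
$$\varphi+H\beta_a,\qquad\varphi-H\beta_a,\qquad-\varphi+H\beta_b,\qquad-\varphi-H\beta_b .$$
It is $(s,K)$-regular. Define
$$\chi(u)=\tfrac14\big[2\sigma(u)-\sigma(u-H)-\sigma(u+H)\big].$$
This function is odd, and $\chi'(0)=\frac12(\sigma'(0)-\sigma'(H))>0$.

Call a point *ordinary* if it is at distance at least $\rho$ from both $a$ and $b$. For ordinary $y,y'$, the identity $\sigma(u)+\sigma(-u)=1$ gives
$$p(a\succ y)=\tfrac12+\chi(\varphi(y)),\qquad p(b\succ y)=\tfrac12-\chi(\varphi(y)),\qquad p(a\succ b)=p(y\succ y')=\tfrac12.\tag{2}$$
If $w$ is supported on $a$, $b$ and ordinary points, Lemma 2.3(b) therefore yields
$$r_w(a)-r_w(b)=\frac2\kappa\sum_yw(y)\,\chi(\varphi(y))\qquad\text{for some }\kappa\in[\lambda,\Lambda].\tag{3}$$

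## C Proof of Theorem 3.2

The $t$-th insertion moves weight $1/|\mathcal M_t|\le1/(t+1)$ over a distance of at most $2$. By Lemma 2.3(c), the drift is at most $C\sum_t1/(t+1)\le C\log T$.

For the lower bound, let $a,b,y_+,y_-$ be the points $-1,-\frac12,0,\frac12$ of the first coordinate axis, and let $\rho=\frac14$. Use the population of $\varphi=u(\beta_{y_+}-\beta_{y_-})$, where $u>0$ is a small constant with $\chi(u)>0$. Start from $\mathcal M_0=\{a,b\}$. In round $k\ge1$, insert $4^k$ new points near $y_+$ if $k$ is even, and near $y_-$ if $k$ is odd. Choose them so close that $\chi\circ\varphi$ is within $\chi(u)/10$ of $(-1)^k\chi(u)$ at each of them.

After round $k$, the points of that round carry at least $2/3$ of the weight. By (3),
$$(-1)^kg_t\ge\frac2\Lambda\Big(\frac23\cdot\frac9{10}-\frac13\cdot\frac{11}{10}\Big)\chi(u)\ge c.$$
The first two rounds take $20$ insertions, and $T$ insertions complete $\Omega(\log T)$ rounds. ∎

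## D Proof of Theorem 3.3

**The sequence.** By comparing volumes, a maximal $\frac13$-separated subset of the unit ball has at least $3^d$ points. Let $m=\min\{T+2,3^d\}$, and let $\mathcal M_{m-2}$ consist of $m$ of these points. For $t=m-2,\dots,1$, let $x_t$ be a heaviest point of $\mathcal M_t$ under the given scheme, and put $\mathcal M_{t-1}=\mathcal M_t\setminus\{x_t\}$. Then
$$w_{\mathcal M_t}(x_t)\ge\frac1{t+2}.$$
Write $\mathcal M_0=\{a,b\}$. If $m-2<T$, extend the sequence arbitrarily. This can only increase the drift.

**The population.** Let $\rho=\frac16$, and let $\xi_1,\dots,\xi_{m-2}$ be independent uniform signs. Use the population of $\varphi=u\sum_t\xi_t\beta_{x_t}$. Here $u>0$ depends only on $K$, and is small enough that $\varphi$ is $(2,K/2)$-regular and $\chi_0:=\chi(u)$ lies in $(0,\frac1{20}]$.

**The equations are nearly linear.** Fix $t\le m-2$, and write $w=w_{\mathcal M_t}$, $r=r_t$ and $\bar\sigma=\sigma-\frac12$. On $\mathcal M_t$, equation (1) reads
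$$\lambda r(x)+\sum_yw(y)\,\bar\sigma\big(r(x)-r(y)\big)=B(x),\tag{4}$$
where, by (2),
$$B(a)=-B(b)=\chi_0\sum_{i\le t}w(x_i)\xi_i,\qquad B(x_i)=\chi_0\,\xi_i\big(w(b)-w(a)\big).$$
In particular $|B|\le\frac1{20}$ and $\sum_xw(x)B(x)=0$. Since $\bar\sigma$ is odd, averaging (4) with weights $w$ gives $\sum_xw(x)r(x)=0$.

Subtract (4) at a minimizer of $r$ on $\mathcal M_t$ from (4) at a maximizer. On $[0,\infty)$ the function $\bar\sigma$ is concave and vanishes at $0$, so it is subadditive there. Hence $\bar\sigma(\max r-\min r)\le\frac1{10}$, which gives $\max r-\min r\le\frac12$.

Let $e(v)=v/4-\bar\sigma(v)$. Then (4) becomes
$$\Lambda r(x)=B(x)+\sum_yw(y)\,e\big(r(x)-r(y)\big),\tag{5}$$
and $0\le e'(v)=\frac14\tanh^2(v/2)\le\frac1{64}$ for $|v|\le\frac12$.

**The effect of the last sign.** Fix all signs except $\xi_t$, and let $r^\pm,B^\pm$ correspond to $\xi_t=\pm1$. Put
$$q=\Lambda(r^+-r^-),\qquad D=B^+-B^-,\qquad\omega=\chi_0w(x_t),$$
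and write $\|f\|_w=\sum_yw(y)|f(y)|$. We have $D(a)=-D(b)=2\omega$ and $|D(x_t)|\le2\chi_0$, and $D$ vanishes elsewhere. So $\|D\|_w\le4\omega$. By (5) and $\Lambda\ge\frac14$,
$$|q(x)-D(x)|\le\tfrac1{16}\big(|q(x)|+\|q\|_w\big).$$
Averaging gives $\|q\|_w\le4\omega+\|q\|_w/8$, so $\|q\|_w\le5\omega$. At $x=a$ we obtain $q(a)+|q(a)|/16\ge27\omega/16$, so $q(a)\ge\omega$. Similarly $q(b)\le-\omega$.

Thus the two possible values of $g_t$ differ by at least $2\omega/\Lambda$. By Lemma 2.3(a), $g_{t-1}$ does not depend on $\xi_t$. It follows that
$$\mathbb E\sum_{t=1}^{m-2}|g_t-g_{t-1}|\ge\frac{\chi_0}\Lambda\sum_{t=1}^{m-2}\frac1{t+2}\ge c\log m\ge c\min\{d,\log T\}.$$
Some choice of signs attains at least the expectation. ∎

## E Proof of Lemma 4.2

Let $h(z)=\frac12\big(\operatorname{dist}(z,\mathcal M)^2-\operatorname{dist}(z,\mathcal M')^2\big)\ge0$. Then
$$\Delta=\frac{2(d+1)}{|\mathcal S|}\int_{\mathcal S}h+\frac2{|\mathcal S|}\int_{\partial\mathcal S}h .\tag{6}$$
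Expanding the squares gives $h=\max\{0,\ell\}$, where
$$\ell(z)=\min_{y\in\mathcal M}\Big(\langle z-x,\,x-y\rangle+\tfrac12\|x-y\|^2\Big)\tag{7}$$
is concave, and the minimum is attained at $y=\pi_{\mathcal M}(z)$. The new cell $V=\{z\in\mathcal S:\ell(z)>0\}$ is convex and has positive volume. Almost everywhere, $\nabla h=x-\pi_{\mathcal M}$ on $V$ and $\nabla h=0$ outside $V$. So $J=\nabla h(Z)$ almost surely. Let $\nu$ be the outer unit normal of $\mathcal S$.

**(i)** The divergence theorem gives $\int_{\mathcal S}\nabla h=\int_{\partial\mathcal S}h\nu$. Now apply (6).

**(ii)** By (7), almost everywhere in $\mathcal S$,
$$\|\nabla h\|^2=2h-2\langle z-x,\nabla h\rangle .$$
Integrating by parts,
$$\int_{\mathcal S}\|\nabla h\|^2=2(d+1)\int_{\mathcal S}h-2\int_{\partial\mathcal S}h\,\langle z-x,\nu\rangle .$$
Since $\mathcal S$ is convex and contains $x$, we have $\langle z-x,\nu\rangle\ge0$ on $\partial\mathcal S$. So (ii) follows from (6).

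**(iii)** Let $h$ attain its maximum $h^*>0$ over $\mathcal S$ at $z^*$. For $0<u<h^*$, concavity shows that $\mathcal S\cap\{h=u\}$ lies in the boundary of the convex body $\mathcal S\cap\{\ell\ge u\}$. Surface area is monotone under inclusion of convex bodies. The coarea formula therefore gives
$$\int_{\mathcal S}\|\nabla h\|\le h^*\operatorname{area}(\partial\mathcal S),\qquad\text{that is,}\qquad\mathbb E\|J\|\le Ph^*.$$
Also by concavity, $\mathcal S\cap\{h>u\}$ contains $\frac u{h^*}z^*+(1-\frac u{h^*})V$. Hence
$$\int_{\mathcal S}h\ge|V|\int_0^{h^*}\Big(1-\frac u{h^*}\Big)^ddu=\frac{|V|\,h^*}{d+1}.$$
With $v=|V|/|\mathcal S|$, equation (6) now gives $vh^*\le\Delta$, and so $v\,\mathbb E\|J\|\le P\Delta$.

Finally, $J$ vanishes unless $Z\in V$. By Cauchy–Schwarz and (ii), $(\mathbb E\|J\|)^2\le v\Delta$. Multiplying by $\mathbb E\|J\|$ gives $(\mathbb E\|J\|)^3\le P\Delta^2$. ∎

## F Proof of Theorem 4.1

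### F.1 Upper Bound

Write $\pi_t=\pi_{\mathcal M_t}(Z)$, $J_t=\pi_t-\pi_{t-1}$ and $\Delta_t=\Psi(\mathcal M_{t-1})-\Psi(\mathcal M_t)$. For every $(s,1)$-regular $f$,
$$\big|\mathbb E[f(\pi_t)-f(\pi_{t-1})]\big|\le\|\mathbb EJ_t\|+\mathbb E\|J_t\|^s.\tag{8}$$
For $s=1$ this follows from the Lipschitz property. For $s>1$, note that $\pi_t=x_t$ whenever $J_t\ne0$. Taylor expansion at the fixed point $x_t$ gives
$$|f(\pi_t)-f(\pi_{t-1})-\langle\nabla f(x_t),J_t\rangle|\le\|J_t\|^s,$$
and taking expectations proves (8).

By Hölder's inequality and Lemma 4.2,
$$\mathbb E\|J_t\|^s\le(\mathbb E\|J_t\|)^{2-s}(\mathbb E\|J_t\|^2)^{s-1}\le P\,(\Delta_t/P)^{(s+1)/3}.$$
Lemma 2.3(c) now bounds the drift by
$$C\sum_{t=1}^T\Big(\Delta_t+P\,(\Delta_t/P)^{(s+1)/3}\Big).$$
We have $\sum_t\Delta_t/P\le12$ and $(s+1)/3\le1$. By concavity, the sum is at most $12P+12P\,T^{(2-s)/3}$. ∎

### F.2 Lower Bound

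Let $\zeta(z)\in\mathbb C$ denote the first two coordinates of $z$. All alternatives will lie in this coordinate plane, so the nearest alternative to $z$ depends only on $\zeta(z)$. Choose $\rho\in(0,\frac18)$, depending only on $d$, such that
$$\Pr[|\zeta(Z)|>8\rho]\ge\tfrac34.$$

**The sequence.** Let $a=\rho/2$, $b=-\rho/2$ and $\mathcal M_0=\{a,b\}$. For an integer $m\ge10$, set
$$\theta=\pi/m,\qquad\epsilon=4\rho\theta^2,\qquad N=\lfloor1/(2\theta^2)\rfloor,\qquad\rho_k=2\rho+k\epsilon.$$
For $0\le k\le N$, *ring $k$* consists of the $m$ points $\rho_ke^{i(2j+k)\theta}$ with $0\le j<m$. We have $2\rho\le\rho_k\le4\rho$, so these points are ordinary in the sense of Appendix B. Insert the rings in increasing order of $k$. This takes $m(N+1)\le m^3$ insertions.

We claim that when ring $k$ is completed, it has Voronoi weight at least $\frac34$. Let $R=|\zeta|>8\rho$. Some point of ring $k$ is within angle $\theta$ of $\zeta$. Its squared distance from $\zeta$ is at most
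$$(R-\rho_k)^2+2R\rho_k(1-\cos\theta)\le(R-\rho_k)^2+R\epsilon .$$
Every alternative present that is not on ring $k$ has modulus at most $\rho_k-\epsilon$. Since $R-\rho_k\ge R/2$, its squared distance from $\zeta$ is at least
$$(R-\rho_k+\epsilon)^2>(R-\rho_k)^2+R\epsilon .$$
This proves the claim.

**The population.** Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\rho]$ and $1$ on $[2\rho,\infty)$. Let
$$\varphi(z)=\gamma\,\theta^s\,\psi(|\zeta(z)|)\cos\big(m\arg\zeta(z)\big).$$
Then $\|\nabla\varphi\|\le C_d\gamma\theta^{s-1}$ and $\|\nabla^2\varphi\|\le C_d\gamma\theta^{s-2}$. Therefore
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le2C_d\gamma\,\theta^{s-1}\min\{1,\|x-y\|/\theta\}\le2C_d\gamma\|x-y\|^{s-1}.$$
Choose $\gamma>0$, depending only on $d$ and $K$, so that $\varphi$ is $(s,K/2)$-regular and $\chi(u)\ge\chi'(0)u/2$ on $[0,\gamma]$. We have $\varphi(a)=\varphi(b)=0$, so we may use the population of $\varphi$.

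On ring $k$, the function $\varphi$ equals $(-1)^k\gamma\theta^s$. By (3) and the claim, at the time $t$ when ring $k$ is completed,
$$(-1)^kg_t\ge\frac2\Lambda\Big(\frac34-\frac14\Big)\chi(\gamma\theta^s)\ge c_d\,m^{-s}.\tag{9}$$
This gives $N\ge cm^2$ reversals with margin $c_dm^{-s}$, so the drift is at least $c_dm^{2-s}$. Take $m=\lfloor T^{1/3}\rfloor$ and extend the sequence to length $T$ by inserting points of the plane on the ray through a ring point, within distance $2\epsilon$ beyond it. ∎

After the first two rings, every inserted point is within distance $2\epsilon=O(T^{-2/3})$ of an earlier point on the same ray. Every annotator gives the two points the same reward.

## G Proof of Theorem 4.3

The lower bound follows from (9), with $m$ the largest integer for which $c_dm^{-s}\ge\delta$.

For the upper bound, keep the notation of Appendix F.1. Fix times $k<l$ and let $\Delta=\sum_{k<t\le l}\Delta_t$. Define a Markov chain $Y_l,Y_{l-1},\dots,Y_k$, running backward in time, as follows. The variable $Y_l$ has the law of $\pi_l$. Given $Y_t$, draw $Y_{t-1}$ from the conditional law of $\pi_{t-1}$ given $\pi_t=Y_t$. Then each pair $(Y_t,Y_{t-1})$ has the law of $(\pi_t,\pi_{t-1})$.

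Let $D_t=\mathbb E[Y_{t-1}-Y_t\mid Y_t]$. This vanishes unless $Y_t=x_t$, so $\mathbb E\|D_t\|=\|\mathbb EJ_t\|$. Put $D=\sum_{k<t\le l}D_t$ and $W=Y_k-Y_l-D$. Then $W$ is a sum of martingale differences, and Lemma 4.2 gives
$$\mathbb E[W\mid Y_l]=0,\qquad\mathbb E\|W\|^2\le\Delta,\qquad\mathbb E\|D\|\le\Delta .$$
Since $\|Y_k-Y_l\|\le2$,
$$\|Y_k-Y_l\|^s\le\big(\|W\|+\min\{\|D\|,2\}\big)^s\le2\|W\|^s+4\|D\|.$$

Let $f$ be $(s,1)$-regular. If $s>1$, expand $f$ at $Y_l$ and use $\mathbb E\langle\nabla f(Y_l),W\rangle=0$. If $s=1$, use the Lipschitz property. In both cases,
$$\big|\mathbb E[f(Y_k)-f(Y_l)]\big|\le\mathbb E\|D\|+\mathbb E\|Y_k-Y_l\|^s\le5\Delta+2\Delta^{s/2}.$$
By Lemma 2.3(c), $\|r_l-r_k\|_\infty\le C(\Delta+\Delta^{s/2})$.

A $\delta$-reversal between times $k$ and $l$ requires $\|r_l-r_k\|_\infty\ge\delta$, and hence $\Delta\ge c\,\delta^{2/s}$. The total decrease of $\Psi$ is at most $12P$, which proves the bound. ∎

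## H Proof of Theorem 5.2

The unit ball has volume at most $(2\pi e/d)^{d/2}$. The level-$j$ cubes that meet it lie in the ball of radius $2$, so there are at most $(9\cdot2^j)^d$ of them. The expected maximum of $N$ independent exponential variables of mean $1$ is at most $1+\ln N$. Hence, almost surely,
$$\sum_j2^{-j/2}\max_{\|v\|\le1}X_{Q_j(v)}<\infty.$$
So $G$ is bounded, and it is continuous at every point that lies on no cube boundary. Two fixed distinct points almost surely have different scores, because they lie in different cubes at some level.

For a finite subset $U$ of the unit ball, let $\Phi(U)=\mathbb E\max_UG$, with $\Phi(\emptyset)=0$. If $|U|\le T$ and $T\ge2$, the same estimates give
$$\Phi(U)\le\sum_{j\ge0}2^{-j/2}\Big(1+\min\{\ln T,\ d\ln(9\cdot2^j)\}\Big)\le C\min\{d,\log T\}.\tag{10}$$

**Lemma H.1.** *Let $U$ be a finite nonempty subset of the unit ball, and let $U'=U\cup\{v\}$ with $\|v\|\le1$. Let $y$ and $y'$ maximize $G$ over $U$ and $U'$ respectively. Then*
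$$\mathbb E\|y'-y\|\le4\big(\Phi(U')-\Phi(U)\big).$$

*Proof.* Fix $j$ and let $Q=Q_j(v)$. Condition on all the exponential variables except $X_Q$. Regard
$$\Gamma=\max_{U'}G-\max_UG\ge0$$
as a function of $X_Q\in[0,\infty)$. It is continuous and piecewise linear. Almost surely,
$$\Gamma'(X_Q)=2^{-j/2}\big(\mathbf 1[y'\in Q]-\mathbf 1[y\in Q]\big)=2^{-j/2}\,\mathbf 1[Q_j(y')\ne Q_j(y)],$$
where the second equality holds because $y'\in\{y,v\}$ and $v\in Q$. Integration by parts against the exponential density gives
$$\mathbb E\,\Gamma'(X_Q)=\mathbb E\,\Gamma(X_Q)-\Gamma(0)\le\mathbb E\,\Gamma(X_Q).$$
Removing the conditioning,
$$\Pr[Q_j(y')\ne Q_j(y)]\le2^{j/2}\big(\Phi(U')-\Phi(U)\big).$$

If $y$ and $y'$ are first separated at level $k\ge0$, then $\|y'-y\|\le2^{1-k}$ and they are separated at all later levels. Thus
$$\|y'-y\|\le\sum_{j\ge0}2^{-j}\,\mathbf 1[Q_j(y')\ne Q_j(y)].$$
Take expectations and use $\sum_j2^{-j/2}\le4$. ∎

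**Drift.** By Lemma 2.3(c), it suffices to bound
$$\sum_t\mathbb E\|\tilde\pi_{\mathcal M_t}(Z)-\tilde\pi_{\mathcal M_{t-1}}(Z)\|.$$
Condition on $Z=z\notin\mathcal M_T$. The radii $R_{\mathcal M_t}(z)$ are nonincreasing in $t$ and do not depend on $G$. Divide time into maximal phases on which the radius is constant.

Consider a phase with radius $R$. The set of rescaled candidates $(y-z)/R$ grows by at most one point per step, from an initial set $U$ to a final set $U'$. Since $G\ge0$, we have $\Phi(U')-\Phi(U)\le\Phi(U'\setminus U)$. Summing Lemma H.1 over the phase and using (10), the expected movement within the phase is at most $CR\min\{d,\log T\}$. The step into the next phase adds at most $2R$, because the old and new choices are both within distance $R$ of $z$.

The radii of the phases are distinct powers of $1+\eta$, each at most $(1+\eta)\operatorname{dist}(z,\mathcal M_0)$. Their sum is at most
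$$\frac{(1+\eta)^2}{\eta}\operatorname{dist}(z,\mathcal M_0)\le\frac4\eta\operatorname{dist}(z,\mathcal M_0).$$
Summing over phases and averaging over $z$ proves the drift bound.

**Robustness to approximate clones.** Fix $\mathcal M$ and $x\in\mathcal M$. Let $x'_k\to x$ with $x'_k\in\mathcal S\setminus\mathcal M$, and put $\mathcal M'_k=\mathcal M\cup\{x'_k\}$. Write $R=R_{\mathcal M}(Z)$. Almost surely, the following all hold:

- $Z\notin\mathcal M$, and no distance $\|Z-y\|$ with $y\in\mathcal M$ is an integer power of $1+\eta$;
- the point $(x-Z)/R$ lies on no cube boundary;
- the candidates in $\mathcal M$ have distinct scores.

On this event, for large $k$, the radius for $\mathcal M'_k$ is also $R$, and $x'_k$ is a candidate exactly when $x$ is. If they are candidates, the score of $x'_k$ tends to that of $x$. So if $\tilde\pi_{\mathcal M}(Z)\ne x$, the choice is eventually unchanged. If $\tilde\pi_{\mathcal M}(Z)=x$, the choice is eventually $x$ or $x'_k$. In both cases $\tilde\pi_{\mathcal M'_k}(Z)\to\tilde\pi_{\mathcal M}(Z)$.

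By bounded convergence and Lemma 2.3(c), the rewards learned from $\mathcal M'_k$ converge uniformly to the reward learned from $\mathcal M$. Moreover, $A_w$ is $K/4$-Lipschitz for every $w$. By Lemma 2.3(b), the new rewards of $x$ and $x'_k$ therefore differ by at most $K\|x-x'_k\|/(4\lambda)$, which tends to $0$.

The sequence $(x'_k)$ was arbitrary and $\mathcal M$ is finite, so for each $\delta>0$ a single $\epsilon$ satisfies Definition 2.2. ∎
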